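# Dominated Strategies Can Keep Almost All the Weight: Projected Gradient in Tall Gaussian Games with at Least Three Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient learning is known to keep a strictly dominated strategy alive in specially built games. We show that special payoffs are unnecessary. Fix $k\ge3$ and draw an $n\times k$ bimatrix game with independent standard Gaussian payoffs. With probability tending to one as $n\to\infty$, there is an open set of initial conditions from which the row player puts weight at least $1-(\log n)^{-2/3+o(1)}$ on strictly dominated actions at every date. This holds when both players use projected gradient with any common step sizes of at most $n^{-1/3}$, including no-regret schedules. The row player may start from the uniform distribution, while the column player starts in a set that depends on the game.

A polylogarithmic error is unavoidable. In the same games, for such step sizes with divergent sum, every trajectory puts weight at least $(\log n)^{-k-2}$ on undominated rows infinitely often.

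## 1 Introduction

A no-regret learner does asymptotically as well as any fixed action. This guarantee leaves room for strictly dominated actions, which can even carry an entire coarse correlated equilibrium [Viossat and Zapechelnyuk, 2013]. [Piliouras et al., 2026] design no-regret algorithms that play only such actions on open families of games. Projected gradient, however, obeys constraints beyond external regret [Ahunbay and Bichler, 2025; Cai et al., 2025], strong enough to eliminate bids in first-price auctions [Ahunbay et al., 2026]. One might expect it to discard dominated actions in all but unusual games.

The known counterexamples are compatible with that expectation. [Sandholm et al., 2008] add a feeble twin to Rock-Paper-Scissors and show that it survives the single-population projection dynamic. [Hofbauer and Sandholm, 2011] and [Mertikopoulos and Viossat, 2022] use feeble twins for other dynamics. The closest work is [Anonymous, 2026]. It gives a $3\times2$ game in which two projected gradient learners, from a set of initial conditions of positive measure, return forever to a weight of about $0.05$ on a dominated row. It conjectures that survival occurs on an open set of games.

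We prove that survival occurs in most tall games, and with almost all of the weight. For fixed $k\ge3$ and small step sizes, the $n\times k$ games in question contain an open set whose Gaussian measure tends to one. In each of them, an open set of initial conditions keeps weight $1-o(1)$ on dominated rows at every date. The conjecture follows in particular. We also bound how close to one this weight can stay.

Most rows of a tall random game are dominated [Alon et al., 2021], so a uniform starting point gives them most of the weight. Our result says that learning need never correct this, however long the game is played. Under lazy projection, from the same starting point, every dominated row disappears in finite time.

The proof uses no twins. We find a circle of mixed strategies along which a small chance bias in the payoffs keeps the column player moving. The row player follows, and no row stays attractive for long enough to collect much weight. We borrow paraboloid coordinates from the study of Gaussian polytopes [Calka and Yukich, 2015], the queueing recursion of [Lindley, 1952], and Dudley's entropy bound.

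## 2 Set Up

A game is a pair $A,B\in\mathbb R^{n\times k}$. Let $X$ and $Y$ be the simplices of mixed strategies over rows and columns. At $(x,y)$ the row player receives $x^\top Ay$ and the column player receives $x^\top By$. A *Gaussian game* has independent $N(0,1)$ entries. Up to scale, it is a uniform point on the sphere of all games.

**Definition 2.1.** Row $i$ is *strictly dominated* if some row $i'$ has $A_{i'j}>A_{ij}$ for all $j$. We write $\operatorname{und}(x)$ for the total weight that $x$ gives to rows that are not strictly dominated.

### 2.1 Projected gradient algorithm

With $\Pi$ denoting Euclidean projection and step sizes $\gamma_t>0$, the players update by
$$x^{t+1}=\Pi_X(x^t+\gamma_tAy^t),\qquad y^{t+1}=\Pi_Y(y^t+\gamma_tB^\top x^t).$$

### 2.2 Regret and lazy projection

A player has *no regret* if the best fixed action in hindsight improves on her total payoff over $T$ dates by at most $o(T)$. Projected gradient has this property whenever $\gamma_t$ is a positive constant times $(t+1)^{-1/2}$ [Zinkevich, 2003].

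The lazy variant plays $\Pi_X(x^0+\sum_{q<t}\gamma_qAy^q)$. If $\sum_t\gamma_t=\infty$, the score of a dominated row eventually trails that of a dominating row by more than one. From then on its weight is zero.

## 3 Results

**Theorem 3.1.** *Fix $k\ge3$. There are numbers $\varepsilon_n=(\log n)^{-2/3+o(1)}$ and open sets $\mathcal G_n$ of $n\times k$ games, with Gaussian probability tending to one, such that the following holds. Each game in $\mathcal G_n$ has an open set $U\subset Y$, of relative volume at least $(\log n)^{-k/2}$, for which the conditions*
$$\max_ix^0_i<n^{-1/2},\qquad y^0\in U,\qquad \sup_t\gamma_t\le n^{-1/3}$$
*imply*
$$\operatorname{und}(x^t)\le\varepsilon_n\qquad\text{for every }t\ge0.$$

The condition on $x^0$ holds at the uniform distribution. It also holds on a fraction at least $1-n(1-n^{-1/2})^{n-1}$ of $X$, which tends to one.

Correlated equilibria give no weight to strictly dominated actions. Taking $\gamma_t=(n(t+1))^{-1/2}$ therefore yields:

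**Corollary 3.2.** *For the games and initial conditions of Theorem 3.1 and these step sizes, both players have no regret. Yet at every horizon the average distribution of play is at total variation distance at least $1-\varepsilon_n$ from every correlated equilibrium.*

Only the exponent of $\log n$ in $\varepsilon_n$ could be improved.

**Theorem 3.3.** *In every game in $\mathcal G_n$, from every initial condition, if $\sup_t\gamma_t\le n^{-1/3}$ and $\sum_t\gamma_t=\infty$, then $\operatorname{und}(x^t)\ge(\log n)^{-k-2}$ infinitely often.*

We describe the mechanism informally below. The proofs are in the appendices.

### 3.1 One learner against a moving opponent

Let $L\approx\sqrt{2\log n}$, and magnify the column player's simplex by $L$ near its first vertex. Her strategy becomes a point $\eta\in\mathbb R^{k-1}$. Each row acquires a location $r_i$ and a height $h_i$, and its payoff is essentially $(h_i-\frac12|r_i-\eta|^2)/L$. Rows become exponentially more numerous as the height falls.

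Suppose that $\eta$ travels around a large circle. Rows enter the support as $\eta$ approaches and leave after it passes. On leaving they are reset to zero, so a dominating row carries no advantage into the next lap. If about $N$ rows share the weight, each holds about $1/N$. The few undominated rows among them then hold almost nothing.

### 3.2 Two independent learners

The column player responds to an average of $N$ random payoff vectors, which has size $N^{-1/2}$. So $\eta$ moves one unit while the step sizes add up to $\sqrt N/L$. In that period a row gains weight about $\sqrt N/L^2$. Equating this with $1/N$ gives $N\approx L^{4/3}$, which explains the exponent $2/3$.

For the motion to sustain itself, the column player's payoffs against the rows near the circle must push her, on average, along and towards it. A radius slightly larger than $\sqrt{\log\log n}$ suffices to reset every row. On so short a circle the required bias has probability $(\log n)^{-o(1)}$, and there are enough disjoint circles that one of them has it.

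The main difficulty is that the weights depend on the random payoffs being averaged, over an infinite horizon. We show that they always belong to a function class of small entropy, and we control the noise over the whole class.

### 3.3 Scope

The games must be tall: if $k\ge3\log_2n$, a dominated row exists with probability at most $n^22^{-k}\le1/n$. Initial conditions must also be restricted, since Nash equilibria are fixed points. Our circle needs $k\ge3$, and we make no claim for $k=2$ or for a column player who starts at the uniform distribution. We do not determine the optimal exponent between Theorems 3.1 and 3.3.

## References

Ahunbay, M. Ş. and Bichler, M. (2025). Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. arXiv:2502.20466.

Ahunbay, M. Ş., Zheng, W., and Lin, T. (2026). Gradient dynamics in first-price auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108.

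Alon, N., Rudov, K., and Yariv, L. (2021). Dominance solvability in random games. arXiv:2105.10743.

Anonymous (2026). No-regret dynamics do not eliminate dominated strategies. Submission 2233 to EC'26.

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. (2025). Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. arXiv:2511.01852.

Calka, P. and Yukich, J. E. (2015). Variance asymptotics and scaling limits for Gaussian polytopes. *Probability Theory and Related Fields*, 163:259–301.

Hofbauer, J. and Sandholm, W. H. (2011). Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics*, 6(3):341–377.

Lindley, D. V. (1952). The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289.

Mertikopoulos, P. and Viossat, Y. (2022). Survival of dominated strategies under imitation dynamics. arXiv:2209.08416.

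Piliouras, G., Gemp, I., Liu, S., and Marris, L. (2026). Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

Sandholm, W. H., Dokumacı, E., and Lahkar, R. (2008). The projection dynamic and the replicator dynamic. *Games and Economic Behavior*, 64(2):666–683.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Viossat, Y. and Zapechelnyuk, A. (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory*, 148(2):825–842.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, pages 928–936.

## A Projected Gradient Dynamics

We write $a^\pm=\max(\pm a,0)$, and $|\cdot|$ is the Euclidean norm. A sequence $x^{q+1}=\Pi_X(x^q+\alpha_qu^q)$ with $\alpha_q>0$ has the standard threshold form
$$x_i^{q+1}=\big(x_i^q+\alpha_q(u_i^q-\lambda_q)\big)^+.$$

**Lemma A.1.** *Such a sequence has the following properties.*

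1. *Let $\mu_q$ be the minimum of $u^q$ on the support of $x^q$. Then $\mu_q\le\lambda_q\le\max_iu^q_i$, and $u_i^q\ge\mu_q$ on the support of $x^{q+1}$.*
2. *Fix $i$ and put $P_{s,t}=\sum_{s\le q<t}\alpha_q(u_i^q-\lambda_q)$. For $s_0\le t$,*
$$x_i^t=\max\Big\{x_i^{s_0}+P_{s_0,t},\ \max_{s_0\le s\le t}P_{s,t}\Big\}.$$
3. *For every $\bar x\in X$,*
$$\sum_{s\le q<t}\alpha_q\langle u^q,\bar x-x^{q+1}\rangle\le\tfrac12|x^s-\bar x|^2-\tfrac12|x^t-\bar x|^2.$$

*Proof.* A threshold outside the range in (1) would change the total weight, and a row can enter the support only if $u_i^q>\lambda_q$. Part (2), Lindley's formula, follows by induction on $t$. For (3), the projection inequality gives
$$\alpha_q\langle u^q,\bar x-x^{q+1}\rangle\le\langle x^{q+1}-x^q,\bar x-x^{q+1}\rangle\le\tfrac12|x^q-\bar x|^2-\tfrac12|x^{q+1}-\bar x|^2,$$
and we sum over $q$. □

## B Coordinates Near a Pure Column

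Put $d=k-1$. We use a constant $R\ge2$, chosen in Appendix E as a function of $k$. Positive constants $c,C$ may change between occurrences. They depend only on $k$ and, importantly, not on $R$. Throughout, $n$ is large in terms of $k$ and $R$. All $o(1)$ terms are uniform over dates and over the games, initial conditions and step sizes under consideration.

### B.1 Parameters

Set
$$\ell=\log\log n,\qquad J=\ell^{11/10},\qquad \rho=\ell^{3/5},$$
so that $\ell=o(J)$ and $J=o(\rho^2)$. Define $L>0$, $N$ and $m$ by
$$N=n(2\pi)^{-k/2}L^{-1}e^{-L^2/2}=(L^2\log\ell)^{2/3},\qquad m=\frac N{L^2}=\frac{\log\ell}{\sqrt N}.$$
Monotonicity gives a unique solution $L$. It satisfies $L^2/2=\log n-O(\ell)$, and $N=(\log n)^{2/3+o(1)}$. Note that $e^{-cJ}$ is eventually smaller than any fixed power of $1/L$, while $e^{CJ}=n^{o(1)}$.

Row $i$ has coordinates $z_i=(r_i,h_i)$, where
$$r_i=(A_{i2},\dots,A_{ik}),\qquad h_i=L(A_{i1}-L)+\tfrac12|r_i|^2.$$
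Writing $A_i$ for the whole row, we have
$$h_i=\tfrac12|A_i|^2-\tfrac12L^2-\tfrac12(A_{i1}-L)^2.\tag{1}$$
Hence $n$ times the density of $z_i$ at $(r,h)$ is
$$N\exp\Big(-h-\frac{(h-|r|^2/2)^2}{2L^2}\Big).\tag{2}$$

Let $b_i\in\mathbb R^d$ have entries $B_{ij}-\frac1k\sum_{j'}B_{ij'}$ for $j=2,\dots,k$. These centred Gaussian vectors are independent of each other and of $A$. Their covariance matrix has eigenvalues in $[1/k,1]$.

### B.2 Circles

Let $W=\lceil\exp(\ell^{4/5})\rceil=L^{o(1)}$. For $w=1,\dots,W$, take the circle of radius $\rho$ centred at $o_w=10\rho w(1,\dots,1)\in\mathbb R^d$, parallel to the plane of the first two coordinates.

Fix one such circle $\Gamma$. For $r$ within distance $2R$ of $\Gamma$, let $\pi(r)$ be the nearest point of $\Gamma$, and let $\theta(r)$ be the anticlockwise unit tangent there. Define
$$v(r)=\theta(r)-\frac{r-\pi(r)}R.$$
Then $|v|\le3$. The derivative of $r-\pi(r)$ has norm at most $1+o(1)$, and that of $\theta$ is $O(1/\rho)$. So the derivative of $v$ has norm at most $2/R$. Put
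$$v_i=\begin{cases}v(r_i)&\text{if }\operatorname{dist}(r_i,\Gamma)\le2R\text{ and }h_i\ge-R,\\0&\text{otherwise,}\end{cases}\qquad\qquad g_i=b_i-mv_i.$$

### B.3 The dynamics in these coordinates

Set
$$\eta=\frac L{y_1}(y_2,\dots,y_k),\qquad u_i^t=h_i-\tfrac12|r_i-\eta^t|^2,$$
$$\xi^t=Nx^t,\qquad\tau_t=\gamma_ty_1^tN/L,\qquad T_t=\sum_{q<t}\tau_q.$$
We call $T_t-T_s$ the *duration* from $s$ to $t$. Each $\tau_t$ is at most $n^{-1/3+o(1)}$.

Since $(Ay^t)_i=(y_1^t/L)(u_i^t+L^2+\frac12|\eta^t|^2)$, the row update is
$$\xi_i^{t+1}=\big(\xi_i^t+\tau_t(u_i^t-\lambda_t)\big)^+.$$
Lemma A.1 applies with $\alpha_t=\tau_t/N$.

Suppose that all payoffs are at most $2L$ in absolute value and that $\operatorname{dist}(\eta^t,\Gamma)\le R$. Then $y^t_1=1-o(1)$ and every coordinate of $y^t$ is at least $1/L$. The next step therefore stays in the interior of $Y$. With $\beta=\sum_ix_i^tb_i$, direct substitution gives
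$$\eta^{t+1}-\eta^t=\frac{L\gamma_t}{y_1^{t+1}}\Big(\beta+\frac{\eta^t}L\sum_j\beta_j\Big)=\frac{\tau_t}m\big(\beta+o(|\beta|)\big).\tag{3}$$
As $|\beta|\le CL$ and $N/L\to\infty$, we obtain the crude bound
$$|\eta^{t+1}-\eta^t|\le L^2\tau_t.\tag{4}$$

## C Most Games Are Good

A *cell* $Q$ is a half-open unit lattice cube in $(r,h)$-space. Write $(r_Q,h_Q)$ for its lowest corner and $n_Q$ for the number of rows in it. Let $C_1$ be a large constant depending on $k$. The *window* of the $w$th circle consists of the cells with
$$|r_Q-o_w|\le2\rho,\qquad-10J\le h_Q\le C_1\ell.$$
The windows are disjoint, and each has at most $\ell^C$ cells. On a cell, define
$$\zeta_Q(r,h)=\big(r-r_Q,\ h-h_Q-\tfrac12|r-r_Q|^2\big),$$
which has norm at most $k$.

Let $\mathcal F$ consist of the functions on $\{\zeta\in\mathbb R^k:|\zeta|\le k\}$ of the following form. Each is the maximum of zero and finitely many affine functions. Their intercepts lie in $[-1,1]$, and their gradients lie on one curve of length at most one that starts at the origin.

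**Definition C.1.** A game is *good* if it satisfies the following conditions, with the constants and the $o(1)$ term supplied by the next proof.

- **(G1)** All payoffs have absolute value below $2L$, and $h_i<C_1\ell$ for all $i$.
- **(G2)** Every cell of every window satisfies $cNe^{-h_Q}-\sqrt N\le n_Q\le2Ne^{-h_Q}+\sqrt N$.
- **(G3)** The windows together contain at most $L^{o(1)}$ undominated rows.
- **(G4)** For all but at most $(\log n)^{k+1}$ rows, some other row pays more than $1/L$ extra in every column.
- **(G5)** For some circle, every nonempty cell $Q$ of its window satisfies
$$\sup_{f\in\mathcal F}\Big|\sum_{z_i\in Q}f(\zeta_Q(z_i))\,g_i\Big|<C\sqrt{n_Q\log\ell}.\tag{5}$$

**Proposition C.2.** *A Gaussian game is good with probability tending to one. Almost every good game has a neighbourhood of good games.*

*Proof.* **(G1).** The bound on payoffs is a union bound. Also $\Pr(|A_i|^2/2>s)\le Cs^{k/2}e^{-s}$ for $s\ge1$. Thus $\max_i|A_i|^2/2\le\log n+k\ell$ with probability tending to one, and (1) bounds the heights.

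**(G2).** In all windows $|r|\le M:=20k\rho W=L^{o(1)}$, so (2) equals $(1-o(1))Ne^{-h}$ there. By Chebyshev's inequality,
$$\Pr\big(|n_Q-\mathbb En_Q|>\tfrac12\mathbb En_Q+\sqrt N\big)\le N^{-1/2}.$$
There are only $L^{o(1)}$ cells in total.

**(G3).** Consider a row at $(r,h)$ in a window. It is dominated by any row in the box $A_i+(0,1/L]\times(0,1/M]^d$. On this box the Gaussian density is at least $c$ times its value at $A_i$. The box therefore contains no row with probability at most $\exp(-cNe^{-h}M^{-d})$. The expected number of undominated rows in the windows is at most
$$\int_{|r|\le M}\int_{\mathbb R}Ne^{-h}\exp(-cNe^{-h}M^{-d})\,dh\,dr\le CM^{2d}.$$
By Markov's inequality, there are at most $M^{2k}$ with probability tending to one.

**(G4).** The Gaussian tail function satisfies $\bar\Phi(a+1/L)\ge c\bar\Phi(a)$ for $a\le2L$. So the probability that a given row has entries at most $2L$ and is exceptional in (G4) is at most $\mathbb Ee^{-cnZ}$, where $Z$ is a product of $k$ independent uniform variables. We have
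$$\Pr(Z\le s)=s\sum_{j=0}^{k-1}\frac{(\log(1/s))^j}{j!}.$$
Splitting at $s=C(\log n)/n$ bounds the expected number of such rows by $C(\log n)^k$. Markov's inequality and (G1) finish this case.

**(G5).** We first bound the covering numbers $\mathcal N(\epsilon)$ of $\mathcal F$ in the supremum norm. Cut the curve of gradients into $\lceil1/\epsilon\rceil$ arcs of length at most $\epsilon$. Replace the gradients on each arc by one point of a fixed $\epsilon$-net of the unit ball. Keep only the largest intercept on that arc, and round it to a multiple of $\epsilon$. The function changes by at most $C\epsilon$. Therefore
$$\log\mathcal N(\epsilon)\le(C/\epsilon)\log(C/\epsilon)\quad(\epsilon\le1),\qquad I:=\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le C.$$

We use Dudley's bound in the following form [Vershynin, 2018, Theorem 8.1.6]. Suppose a centred Gaussian process satisfies $\|Z_f-Z_{f'}\|_{L^2}\le\sigma\|f-f'\|_\infty$. Then, with probability at least $1-2e^{-s^2}$,
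$$\sup_{f,f'\in\mathcal F}|Z_f-Z_{f'}|\le C\sigma(I+s\operatorname{diam}\mathcal F).$$

Condition on a matrix $A$ satisfying the height bound and (G2), and fix a circle. Let $\mathcal E$ be the event that (5) holds throughout its window. Let $\mathbb P$ be the law of $(b_i)$, and let $\mathbb Q$ be obtained by shifting the mean of each $b_i$ to $mv_i$.

Under $\mathbb Q$, the $g_i$ are centred. Apply Dudley's bound to each coordinate and each cell, with $\sigma=\sqrt{n_Q}$ and $s=C\sqrt{\log\ell}$. Since $0\in\mathcal F$, a union bound gives $\mathbb Q(\mathcal E)\ge1/2$. The constant in (5) does not depend on $R$.

By (G2), at most $C_R\rho N$ rows have $v_i\ne0$, where $C_R$ depends on $k$ and $R$. Hence
$$\mathbb E_{\mathbb P}\big[(d\mathbb Q/d\mathbb P)^2\big]\le\exp\Big(km^2\sum_i|v_i|^2\Big)\le\exp\big(9kC_R\rho(\log\ell)^2\big).$$
By Cauchy–Schwarz, $\mathbb Q(\mathcal E)^2\le\mathbb P(\mathcal E)\,\mathbb E_{\mathbb P}[(d\mathbb Q/d\mathbb P)^2]$. It follows that $\mathbb P(\mathcal E)\ge\exp(-\ell^{7/10})$.

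Different windows contain different rows, so their events are independent given $A$. All $W$ of them fail with probability at most $\exp(-We^{-\ell^{7/10}})\to0$.

Finally, outside a null set of games, small perturbations preserve each row's cell, the cases defining $v_i$, and all comparisons in (G3) and (G4). The remaining conditions are strict inequalities between continuous functions, because $\mathcal F$ is uniformly bounded and uniformly Lipschitz. □

For large $n$, let $\mathcal G_n$ be the interior of the set of good games. For the remaining $n$, let it be empty.

## D Dynamics Along the Circle

From now on the argument is deterministic. Fix a good game and a circle $\Gamma$ satisfying (G5). Assume $\max_ix_i^0<n^{-1/2}$ and $\gamma_t\le n^{-1/3}$. Write
$$\operatorname{err}_q=|\eta^{q+1}-\eta^q-\tau_qv(\eta^q)|.$$

**Definition D.1.** The trajectory *follows $\Gamma$ up to date $t$* if $\operatorname{dist}(\eta^q,\Gamma)\le R$ for all $q\le t$, and
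$$\sum_{s\le q<s'}\operatorname{err}_q\le\frac1{100}\qquad\text{whenever }s\le s'\le t\text{ and }T_{s'}-T_s\le2.$$

Throughout this appendix we assume that the trajectory follows $\Gamma$ up to $t$. It then does so up to every earlier date, so the conclusions also apply at those dates.

An interval of duration $S$ splits into at most $S+1$ intervals of duration at most two. Its total error is thus at most $(S+1)/100$, and its path length is at most $4S+1$.

**Lemma D.2.** *For $s\le t$, $S=T_t-T_s$ and any $r\in\mathbb R^d$,*
$$\tfrac12\sum_{s\le q<t}\tau_q|r-\eta^q|^2\ge S\big(c|r-\eta^t|^2+c\min(S,\rho)^2-C\big).$$

*Proof.* Assume $S>0$, and let $K^2$ be the $\tau$-weighted mean of $|r-\eta^q|^2$.

Consider the arc-length coordinate of $\pi(\eta)$, lifted to $\mathbb R$. Its gradient is $\theta(\eta)+o(1)$, and $\langle\theta,v\rangle=1$. Over any duration $S'$ it therefore increases by between $S'/2-1$ and $2S'+1$.

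Suppose that $a:=\min(S,\rho)/100\ge1$. The positions within distance $a$ of $r$ have arc coordinates in an interval of length $4a$, modulo $2\pi\rho$. The trajectory meets at most $S/\rho+2$ lifts of this interval, and spends duration at most $8a+3\le11a$ in each. The total is below $S/2$, so $K^2\ge a^2/2$.

In all cases, then, $\min(S,\rho)\le C(K+1)$. Some $\eta^q$ with $s\le q<t$ is within $K$ of $r$, and $|\eta^t-\eta^q|\le\min(4S+1,3\rho)$. Hence also $|r-\eta^t|\le C(K+1)$. These two bounds give the claim. □

Define
$$p_{s,t}(r,h)=\sum_{s\le q<t}\tau_q\big(h-\tfrac12|r-\eta^q|^2-\lambda_q\big),\qquad f_t=\max_{0\le s\le t}p_{s,t}.$$
By Lemma A.1(2),
$$0\le f_t(z_i)\le\xi_i^t\le f_t(z_i)+Nn^{-1/2}.\tag{6}$$

**Lemma D.3.** *There is $c_0\in(0,1/2]$, depending only on $k$, such that for $s\le t$, $S=T_t-T_s$ and every real $j\in[0,9J]$,*
$$-\sum_{s\le q<t}\tau_q\lambda_q\le Ce^{-j}+S(j+C),\tag{7}$$
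$$p_{s,t}(r,h)\le Ce^{-j}+S\big(j+C+h-c_0|r-\eta^t|^2-c_0\min(S,\rho)^2\big).\tag{8}$$
*Moreover, $\xi_i^t\le C\ell^2$ for every row, and $\xi_i^t\le Ce^{-c_0J}$ if $u_i^t\le-J$.*

*Proof.* Let $\Lambda$ be the left side of (7), and suppose first that $S\le2$. By (G2), the cell containing $(\eta^s,-j)$ holds at least $cNe^j$ rows. Each has $u_i^q\ge-j-C$ throughout the interval, so $\xi_i^t\ge\Lambda-S(j+C)$. Since $\sum_i\xi_i^t=N$, (7) follows. For $S>2$, splitting the interval and using $j=0$ gives $\Lambda\le CS$, which implies (7).

Lemma D.2 now gives (8).

Take $j=0$ in (8). Since $h_i\le C_1\ell=o(\rho^2)$, the bracket is negative unless $S\le C\sqrt\ell$. With (6), this gives $\xi_i^t\le C\ell^2$. If $u_i^t\le-J$, then
$$h_i-c_0|r_i-\eta^t|^2=(1-2c_0)h_i+2c_0u_i^t\le C_1\ell-2c_0J.$$
Taking $j=c_0J$ makes the bracket negative and gives the last claim. □

Call a row *near* at date $t$ if $u_i^t\ge-J-1$. A near row has $h_i\ge-J-1$ and $|r_i-\eta^t|^2\le3J=o(\rho^2)$, so it lies in the window. By (G2), there are at most $n^{o(1)}$ near rows. Put $\delta=L^{-5}$.

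**Lemma D.4.** *If $T_t\ge\delta$, every row in the support of $x^t$ is near.*

*Proof.* Choose $s$ with $\delta\le T_t-T_s\le2\delta$. By (4) and (G1),
$$\sum_{s\le q<t}\max_i|u_i^{q+1}-u_i^q|\le CL^3\delta=o(1).\tag{9}$$
A row with $u_i^s\le-J$ thus has $u_i^q\le1-J$ throughout the interval. It also has $\xi_i^s\le\delta$, by Lemma D.3.

Let $G(q)=\sum_{s\le q'<q}\tau_{q'}(1-J-\lambda_{q'})$. Applying (7) with $j=J/2$ gives $G(t)\le-\delta$. Let $q^*$ minimise $G$ on $[s,t]$. For each row with $u_i^s\le-J$, Lemma A.1(2) gives
$$\xi_i^{q^*}\le\max\Big\{\delta+G(q^*),\ \max_{s\le q\le q^*}\big(G(q^*)-G(q)\big)\Big\}=0.$$
So the lowest payoff in the support at $q^*$ is at least $-J-o(1)$. By Lemma A.1(1) and (9), it falls by at most $o(1)$ between $q^*$ and $t$. □

**Lemma D.5.** *If $T_t\ge\delta$, then*
$$N|x^t|^2\le C,\qquad\sum_ix_i^th_i^+\le C,\qquad\Big|\sum_ix_i^tg_i\Big|=o(m).$$

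*Proof.* By Lemma D.4 and (6), both $\xi_i^t$ and $f_t(z_i)$ vanish unless row $i$ is near. Let $Q$ be a cell containing a near row. Put
$$D_Q=|r_Q-\eta^t|,\qquad H_Q=h_Q-\tfrac12c_0D_Q^2,\qquad a_Q=\begin{cases}e^{H_Q}&H_Q\le0,\\(1+H_Q)^2&H_Q>0.\end{cases}$$
Then $-3J\le H_Q\le C_1\ell$.

*Size of $f_t$ on $Q$.* By (8), there is a constant $C'$ such that, on $Q$ and with $S=T_t-T_s$,
$$p_{s,t}+S\le Ce^{-j}+S\big(j+C'+H_Q-c_0\min(S,\rho)^2\big).$$
Take $j=(-H_Q-C')^+$. If $j>0$, the bracket is nonpositive. If $j=0$, it is positive only for $S\le C(1+H_Q^+)^{1/2}$. In both cases,
$$p_{s,t}\le Ca_Q-S\quad\text{on }Q.\tag{10}$$
In particular, only dates $s$ with $S\le Ca_Q$ can contribute to $f_t$ on $Q$.

*Shape of $f_t$ on $Q$.* Expanding the square shows that
$$p_{s,t}(r,h)=p_{s,t}(r_Q,h_Q)+\Big\langle\zeta_Q(r,h),\sum_{s\le q<t}\tau_q(\eta^q-r_Q,1)\Big\rangle.$$
As $s$ decreases from $t$, these gradients trace a polygonal curve from the origin, of length at most $S(D_Q+4S+2)$. If $p_{s,t}$ is positive somewhere on $Q$, its intercept is at least $-k$ times the norm of its gradient. By (10), the intercept is at most $Ca_Q$. Therefore
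$$f_t|_Q=E_Q\,(f\circ\zeta_Q)\quad\text{for some }f\in\mathcal F,\qquad E_Q=Ca_Q(1+a_Q+D_Q).\tag{11}$$

*Summing over cells.* For each integer $h$,
$$\sum_{Q:\,h_Q=h}E_Q\le C\omega(h),\qquad\omega(h)=\begin{cases}e^h&h\le0,\\(1+h)^{k+4}&h>0.\end{cases}$$
For $h\le0$ this is a Gaussian sum over the lattice. For $h>0$, at most $C(1+h)^{d/2}$ cells have $c_0D_Q^2\le4h$, and each has $E_Q\le C(1+h)^4$. The other cells have $H_Q\le-c_0D_Q^2/4$ and contribute at most $C$ in total.

Write $\bar n(h)=2Ne^{-h}+\sqrt N$, and sum over $-J-2\le h\le C_1\ell$. By (G2), (11) and (5),
$$\sum_if_t(z_i)^2\le C\sum_h\omega(h)^2\,\bar n(h)\le CN,$$
$$\sum_if_t(z_i)h_i^+\le C\sum_{h\ge0}(h+1)\,\omega(h)\,\bar n(h)\le CN,$$
$$\Big|\sum_if_t(z_i)g_i\Big|\le C\sum_h\omega(h)\sqrt{\bar n(h)\log\ell}\le C\sqrt{N\log\ell}.$$
In each line, the term $2Ne^{-h}$ produces a convergent series. The term $\sqrt N$ is negligible because $\sum_h\omega(h)\le\ell^C$.

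By (6), replacing $f_t(z_i)$ with $\xi_i^t$ changes each sum by at most $n^{-1/2+o(1)}$. Now divide by $N$, and note that $\sqrt{(\log\ell)/N}=m/\sqrt{\log\ell}=o(m)$. □

## E Proof of Theorem 3.1

**Proposition E.1.** *Let $R$ be sufficiently large in terms of $k$, and take the game, circle, $x^0$ and step sizes fixed at the start of Appendix D. If $\operatorname{dist}(\eta^0,\Gamma)<1$, the trajectory follows $\Gamma$ up to every date.*

*Proof.* The claim holds at date zero. Suppose that it holds up to $t$, and let $T_{t+1}-T_s\le2$. We first bound the total error over $s\le q\le t$. By (4), the dates with $T_q<\delta$ contribute at most $2\delta(L^2+3)=o(1)$. We may therefore assume $T_s\ge\delta$.

*The weight stays close to $\eta$.* Let $\bar x$ be uniform on the rows in the cell containing $(\eta^s,0)$. Then $N|\bar x|^2\le C$, and $\langle u^q,\bar x\rangle\ge-C$ for $s\le q\le t$. Lemmas A.1(3) and D.5 give
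$$\sum_{q=s}^t\tau_q\langle u^q,x^{q+1}\rangle\ge-C-\tfrac12N|x^s-\bar x|^2\ge-C.$$
By Lemmas A.1(1) and D.4, only rows that are near at date $q$ change weight at step $q$, and each changes by at most $CJ\tau_q/N$. Thus $|\langle u^q,x^{q+1}-x^q\rangle|\le n^{-1/3+o(1)}$, and we may replace $x^{q+1}$ with $x^q$. Using $\sum_ix_i^qh_i^+\le C$, we obtain
$$\sum_{q=s}^t\tau_q\sum_ix_i^q\big(h_i^-+\tfrac12|r_i-\eta^q|^2\big)\le C.\tag{12}$$

*The column player moves along $v$.* Every row satisfies
$$|v_i-v(\eta^q)|\le\frac6R\big(h_i^-+|r_i-\eta^q|\big).$$
If $h_i\ge-R$ and $|r_i-\eta^q|\le R$, this follows from the bound on the derivative of $v$. Otherwise it follows from $|v|\le3$.

By (3) and Lemma D.5,
$$\eta^{q+1}-\eta^q=\tau_q\Big(\sum_ix_i^qv_i+o(1)\Big).$$
Together with (12), these estimates give $\sum_{q=s}^t\operatorname{err}_q\le C/R+o(1)$. The constant $C$ does not depend on $R$. We fix $R$ so that $C/R\le1/200$, which proves the error condition up to $t+1$.

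*The column player stays near $\Gamma$.* Let $\Delta_q=\operatorname{dist}(\eta^q,\Gamma)$. We have
$$\eta+\tau v(\eta)=\pi(\eta)+\tau\theta(\eta)+(1-\tau/R)(\eta-\pi(\eta)),$$
and $\pi(\eta)+\tau\theta(\eta)$ is within $\tau^2$ of $\Gamma$. Hence
$$\Delta_{q+1}\le(1-\tau_q/R)\Delta_q+\tau_q^2+\operatorname{err}_q.$$
Suppose that $\Delta_{t+1}>R$. Let $s\le t$ be the last date with $\Delta_s\le R/2$, and put $S=T_{t+1}-T_s$. Summing gives
$$\Delta_{t+1}\le\frac R2-\frac{S-\tau_s}2+o(S)+\frac{S+1}{100}\le\frac R2+1\le R,$$
a contradiction. □

*Proof of Theorem 3.1.* By Proposition C.2, the open set $\mathcal G_n$ has probability tending to one. For a game in it, take
$$U=\{y\in Y:\ y_1>0,\ \operatorname{dist}(\eta(y),\Gamma)<1\}.$$
Near $\Gamma$, the map $\eta\mapsto(y_2,\dots,y_k)$ has Jacobian $(1+o(1))L^{-d}$. So $U$ has relative volume at least $cL^{-d}\ge(\log n)^{-k/2}$.

By Proposition E.1, Lemma D.3 applies at every date. By (G3), the window holds at most $L^{o(1)}$ undominated rows, each with $\xi_i^t\le C\ell^2$. By (G4), there are at most $(\log n)^{k+1}$ other undominated rows. None of these is near, so each has $\xi_i^t\le Ce^{-c_0J}$. Consequently,
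$$\operatorname{und}(x^t)\le\frac{C\ell^2L^{o(1)}+C(\log n)^{k+1}e^{-c_0J}}N=(\log n)^{-2/3+o(1)}.\qquad\square$$

## F Proof of Theorem 3.3

Put $a=(\log n)^{-k-2}$. We first show that $\max_ix_i^t>a$ infinitely often.

Suppose instead that $\max_ix_i^q\le a$ for all $q\ge s$. Choose $t$ with $L^{-4}\le\sum_{s\le q<t}\gamma_q\le2L^{-4}$. Projection is nonexpansive, so (G1) gives $|y^{q+1}-y^q|\le CL\gamma_q$. Each row's payoff therefore varies by $O(L^{-2})$ over this interval.

Let $\bar x$ be a pure best reply to $y^s$. By (G4), each $x^{q+1}$ puts weight at least $1/2$ on rows that earn at least $1/L$ less than $\bar x$ against $y^s$. Hence
$$\sum_{s\le q<t}\gamma_q\langle Ay^q,\bar x-x^{q+1}\rangle\ge\frac1{3L^5}.$$
On the other hand, $1-2a\le|x-\bar x|^2\le1+a$ whenever $\max_ix_i\le a$. Lemma A.1(3) bounds the same sum by $3a/2=o(L^{-5})$, a contradiction.

It remains to see that the largest weight eventually belongs to an undominated row. Suppose that row $i'$ pays at least $\epsilon>0$ more than row $i$ in every column. If $x_i^{t+1}=0$, then $x_{i'}^{t+1}-x_i^{t+1}\ge0$. Otherwise the threshold form gives
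$$x_{i'}^{t+1}-x_i^{t+1}\ge x_{i'}^t-x_i^t+\epsilon\gamma_t.$$
Since $\sum_t\gamma_t=\infty$, this difference is nonnegative from some date onwards. Every dominated row is dominated by an undominated row. Thus $\operatorname{und}(x^t)\ge\max_ix_i^t$ for all large $t$, and the theorem follows. □
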